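# Exact Laws of the Iterated Logarithm for Infinitely Many-Armed Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilliat (2025) studies the sequences of ranks that the recommendations of a bandit algorithm can respect at all times, when arms come from an infinite reservoir. The upper bounds obtained there carry a factor $\log^4 t$. We determine how far they can be lowered as $t\to\infty$, including the constant. Suppose that the noise is Gaussian with variance $\zeta^2$, and that the gap to the best mean has a density of order $g^{b-1}$ near zero, with $0<b<2$. Then every algorithm, even one that knows the reservoir, satisfies
$$\limsup_{t\to\infty}\frac{\text{simple regret at time }t}{\zeta\sqrt{2\log\log t\,/\,t}\;\,\log\log\log t}\ \ge\ 1\qquad\text{almost surely.}$$
One algorithm, which knows only $\zeta$, attains equality for all these reservoirs. The tail of the reservoir does not determine this law: an asymptotically negligible rounding of the gaps allows a strictly faster rate. We also find the exact almost sure envelope of the rank for the remaining Beta$(1,1/\alpha)$ reservoirs and for all Pareto reservoirs, where our matching algorithms know the reservoir. For none of these Beta and Pareto reservoirs does a pointwise best achievable rank sequence exist.

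## 1. Introduction

A learner who explores an infinite reservoir of arms may be asked for a recommendation at any moment. A guarantee covering all moments at once must allow for the rare periods in which the data are misleading. For the mean of one arm, the law of the iterated logarithm gives the exact size of this allowance. We compute it for the search for a good arm.

We use the model of Pilliat [11]. The arms $a=1,2,\dots$ are i.i.d. Arm $a$ has a rank $\gamma(a)$, uniform on $[0,1]$, and its $s$-th reward is
$$X_{a,s}=\lambda_{\gamma(a)}+\varepsilon_{a,s},$$
where the nonincreasing function $\lambda$ describes the reservoir. Fix $\zeta>0$. The noise is *sub-Gaussian* if, given the ranks, the $\varepsilon_{a,s}$ are independent, centered and $\zeta^2$-sub-Gaussian. It is *Gaussian* if they are moreover $\mathcal N(0,\zeta^2)$.

At each time $t$, an algorithm pulls one arm and recommends an arm $\hat r_t$. It may use a random seed, and it may depend on the reservoir unless we say otherwise. When $\lambda_0=\lim_{\eta\downarrow0}\lambda_\eta$ is finite, we write $\Delta_a=\lambda_0-\lambda_{\gamma(a)}$ for the gap of arm $a$, and $F(u)=\mathbb P(\Delta_a\le u)$. The simple regret is $\Delta_{\hat r_t}$.

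**Definition 1** ([11]). A sequence $(\eta_t)$ is *$\delta$-achievable* if some algorithm satisfies $\mathbb P(\gamma(\hat r_t)\le\eta_t\text{ for all }t)\ge1-\delta$. It is a *best* $\delta$-achievable sequence if, in addition, it lies pointwise below every other one.

The stated aim of [11] is to bound a best sequence from above. The bounds are worked out for Beta reservoirs, $\lambda_\eta=1-\eta^\alpha$, and Pareto reservoirs, $\lambda_\eta=\eta^{-\alpha}$. We locate the asymptotic boundary of the achievable sequences for both families. Throughout, $\ell_t=\log\log t$ and $H_n=\sum_{s\le n}1/s$.

### 1.1 Related Work

Carpentier and Valko [1] consider bounded rewards and $F(u)\asymp u^b$. For known $b<2$, they obtain regret $O(t^{-1/2}\log(1/\delta)(\log\log(1/\delta))^{96})$ with probability $1-\delta$ at a given budget. A union bound over doubling budgets turns this into the almost sure rate $t^{-1/2}\ell_t(\log\ell_t)^{96}$. Their lower bound is of order $t^{-1/2}$ for $b\le 2$.

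Distribution-free anytime methods appear in [9, 15, 11, 8]. For Beta reservoirs with $\alpha>1/2$, the algorithm OSE of [11] has regret $O(t^{-1/2}\log^2t)$ uniformly in time, at fixed confidence. Pilliat calls this the saturation regime and conjectures that the corresponding rank bound has the right order. We know of no exact almost sure rate for noisy rewards. Without noise, the question concerns the minimum of $t$ uniform variables, whose upper envelope $\ell_t/t$ is classical [12].

The closest ideas are those of Gong and Sellke [6]. For Bernoulli rewards and a fixed accuracy, they show that the optimal failure probability at budget $t$ is $\exp(-(c+o(1))t/\log^2t)$. Their lower bound makes arms deteriorate slowly. Their upper bound uses a moving rejection threshold, an idea due to Grossman and Moshkovitz [7]. We borrow both ideas, and our third logarithm comes from the same phenomenon. Gong and Sellke also point out that a gap in the support, as assumed in [4], makes their problem easier. Their theorems do not cover vanishing accuracy or guarantees uniform in time.

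For the other regimes we test arms one at a time, as in the most biased coin problem [2]. Our Lemma A.4 uses an argument across scales in the tradition of Farrell [5] and of gap entropy lower bounds [3, 14].

### 1.2 Contributions

First, we prove the law displayed in the abstract (Theorem 2.1). The lower bound holds on each fixed reservoir that satisfies the density condition. The upper bound needs only sub-Gaussian noise and a growth condition on $F$.

Second, we show that the density condition cannot be weakened to $F(u)\sim u^b$ (Proposition 2.2).

Third, for Gaussian noise, we give the exact envelope of the rank for all the Beta and Pareto reservoirs of [11] (Theorem 4.1). Outside the saturation regime, the algorithms that attain it know the reservoir. We deduce that a best sequence in the sense of Definition 1 does not exist for these reservoirs (Corollary 4.2).

All results concern $t\to\infty$ with the reservoir and $\zeta$ fixed. They do not address the finite-time transitions also conjectured in [11].

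### 1.3 Technical Overview

An accuracy slightly above $t^{-1/2}$ becomes visible on an arm only after about $t/\ell_t$ pulls. An arm receives at most $t$ pulls, so the relevant sample sizes span a logarithmic range of length $\log\ell_t$.

Suppose that every empirical mean falls by $\kappa$ per unit of logarithmic sample size across this range. We show that such a history costs $\kappa^2/(2\zeta^2)$ per pull in log-likelihood, however the pulls are allocated. Events of cost just below $\ell_t$ recur forever. This allows $\kappa\approx\zeta\sqrt{2\ell_t/t}$, and hence a total fall of $\kappa\log\ell_t$.

For the lower bound, we change variables in the hidden means *after* the numbers of pulls are known. The error terms must be $o(\log\log t)$, so a union bound over arms is too expensive. We use martingale second moments and a posterior estimate instead.

For the upper bound, a late crossing of a logarithmic boundary forces a large value of a linear statistic in which the mean of the arm cancels. This gives the same cost per pull.

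## 2. Main Result

We use two conditions on a reservoir with $\lambda_0<\infty$.

**(L)** There are $b>0$, $g_0>0$ and $B\ge1$ such that, on $[0,g_0]$, the law of the gap has a density $f$ with $B^{-1}g^{b-1}\le f(g)\le Bg^{b-1}$.

**(U)** There are $b\in(0,2)$ and $B\ge1$ such that $F(v)\le B(v/u)^bF(u)$ whenever $0<u\le v$.

Condition (U) holds if $F(u)\asymp u^b$ near zero with $b<2$. In particular it follows from (L) with $b<2$. The Beta reservoir satisfies (L) with $b=1/\alpha$. Set
$$\phi_t=\zeta\sqrt{\frac{2\ell_t}{t}}\,\log\ell_t .$$

**Theorem 2.1.**

(i) *Under (L) and Gaussian noise, every algorithm satisfies $\limsup_t\Delta_{\hat r_t}/\phi_t\ge1$ almost surely.*

(ii) *Under (U) and sub-Gaussian noise, Algorithm 2, whose only input is $\zeta$, satisfies $\limsup_t\Delta_{\hat r_t}/\phi_t\le1$ almost surely. It also satisfies $\Delta_{\hat r_t}/\phi_t\to0$ in probability.*

The proof is in Appendix A. Under (L) with $b<2$ and Gaussian noise, the optimal constant is thus $1$ for every reservoir. The sample mean of a single arm has envelope $\zeta\sqrt{2\ell_t/t}$. Selecting a good arm therefore costs a further factor of exactly $\log\log\log t$.

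This factor depends on the fine structure of the reservoir.

**Proposition 2.2.** *For every $\alpha>1/2$ there are a reservoir with $1-\lambda_\eta\sim\eta^\alpha$ as $\eta\to0$, and an algorithm designed for it, such that $\Delta_{\hat r_t}/\phi_t\to0$ almost surely under sub-Gaussian noise.*

## 3. Algorithms

The first routine supplies candidates. With $m$ pulls, it usually returns an arm whose gap is not much larger than $\zeta/\sqrt m$. Its confidence radii depend on the ratio of the budget to the sample size, as in [1]. Like OSE, it returns the arm with the best lower confidence bound.

> **Algorithm 1: SEED$(m,w)$**, for $m\ge w\ge3$.
>
> Set $J=\lfloor\log_4(m/w)\rfloor$ and $y=-\infty$. For $0\le j\le J$, set $n_j=4^{J-j}$ and $u_j=\zeta\sqrt{2\log(8^jw^2)/n_j}$.
>
> Run phases $i=J,J-1,\dots,0$. Phase $i$ repeats the following and is interrupted after $\lfloor m2^{-i-1}\rfloor$ pulls.
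>
> 1. Take a new arm.
> 2. For $j=J,J-1,\dots,i$, pull it $n_j$ times and let $x$ be the average of these $n_j$ rewards.
>    - If $x-u_j>y$, set $y=x-u_j$ and make this arm the leader.
>    - If $x+u_j<y$, drop this arm and return to 1.
>
> Return the leader.

The main algorithm works in stages $k\ge3$. Define
$$w_k=3+(\log\log k)^{1/4},\qquad m_3=1000,\qquad m_{k+1}=\lceil m_k(1+1/w_k)\rceil,\qquad \kappa_k=\zeta\sqrt{2/m_k}.$$
These sequences satisfy
$$m_{k+1}\sim m_k,\qquad\log\log m_k\sim\log k,\qquad\sum_{j\le k}m_j\le(w_k+1)m_k.\tag{1}$$

> **Algorithm 2: Logarithmic Boundary Search.**
>
> In stage $k$, write $m,w,\kappa$ for $m_k,w_k,\kappa_k$, and let $n^\star=\lceil w^{-2}\log k\rceil$.
>
> 1. *Level.* Repeat $2\lceil\log k\rceil+1$ times: run SEED$(m/w^2,w)$, pull its output $\lceil m/w^2\rceil$ times, and record the average. Let $y$ be the median of the records minus $\kappa w^3$.
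> 2. *Trial.* Run SEED$(m,w)$ and pull its output in batches of size $m$. Let $\bar Z_n$ be the average reward in the first $n$ batches. Reject the arm at the first $n\le n^\star$ for which $\bar Z_n<y-\kappa H_n$. If there is no such $n$, accept it.
> 3. Repeat the trial until an arm is accepted or $\lceil\log k\rceil$ arms have been rejected. An accepted arm becomes the recommendation.

The initial recommendation is arbitrary. The parameters are chosen for the asymptotic analysis, and we make no claim about practical horizons.

## 4. Implications and Extensions of the Main Theorem

### 4.1 Applications to Beta and Pareto Reservoirs

One constant below is the value of a stopping problem for a single arm. A *test of length $n$* is a possibly randomized stopping time $\tau\in\{1,\dots,n\}$ for the rewards of one arm. The arm *passes* if $\tau=n$. Write $\mathbb P_g,\mathbb E_g$ for an arm of gap $g$, and $\mathbb E$ for an arm drawn from the reservoir. Define
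$$c_n=\inf_\tau\frac{\mathbb E\tau}{\mathbb P_0(\tau=n)},\qquad c_\infty=\lim_nc_n .$$
Truncating a test shows that $c_n$ is nondecreasing, and $c_1=1$.

| Reservoir | Order of the bound in [11] | Exact envelope $\bar\eta_t$ |
|---|---|---|
| Beta, $\alpha>1/2$ | $(\log^4t/t)^{1/(2\alpha)}$ | $\big(2\zeta^2\,\ell_t\log^2\ell_t\,/\,t\big)^{1/(2\alpha)}$ |
| Beta, $\alpha=1/2$ | $\log^4t/t$ | $2\zeta^2\,\ell_t^2\log t\,/\,t$ |
| Beta, $\alpha<1/2$ | $\log^4t/t$ | $c_\infty\,\ell_t/t$, with $c_\infty<\infty$ |
| Pareto, $\alpha>0$ | $\log^4t/t$ | $\ell_t/t$ |

*Table 1. Ranks as $t\to\infty$, for fixed $\alpha$, $\zeta$ and confidence level.*

**Theorem 4.1.** *Take Gaussian noise and any reservoir of Table 1. Every algorithm satisfies $\limsup_t\gamma(\hat r_t)/\bar\eta_t\ge1$ almost surely. Some algorithm attains equality almost surely and has $\gamma(\hat r_t)/\bar\eta_t\to0$ in probability. In the first row this algorithm needs only $\zeta$. In the other rows it also uses the reservoir.*

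The first row is Theorem 2.1, since $\gamma(a)=\Delta_a^{1/\alpha}$. For guarantees uniform in time, it gives a sharp long-run form of the saturation conjecture of [11]. The other rows are proved in Appendix A.4.

### 4.2 Achievable Rank Sequences

**Corollary 4.2.** *In the setting of Theorem 4.1, fix $\delta\in(0,1)$.*

(a) *Some $\delta$-achievable sequence satisfies $\eta_t\sim\bar\eta_t$.*

(b) *Every $\delta$-achievable sequence satisfies $\limsup_t\eta_t/\bar\eta_t\ge1$.*

(c) *There is no best $\delta$-achievable sequence.*

*Proof.* For (a), use the algorithm of Theorem 4.1. Choose $s_1<s_2<\cdots$ such that
$$\mathbb P\Big(\sup_{t\ge s_j}\gamma(\hat r_t)/\bar\eta_t>1+1/j\Big)\le\delta2^{-j}.$$
Put $\eta_t=1$ before $s_1$, and $\eta_t=1\wedge(1+1/j)\bar\eta_t$ on $[s_j,s_{j+1})$.

Part (b) follows from the almost sure lower bound.

For (c), convergence in probability gives numbers $\eta'_t=o(\bar\eta_t)$ with $\mathbb P(\gamma(\hat r_t)\le\eta_t')\ge1-\delta$ for each $t$ separately. The sequence equal to $\eta_t'$ at time $t$ and to $1$ elsewhere is then $\delta$-achievable. A best sequence would lie below all these sequences, which contradicts (b). ∎

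## Appendix A. Proofs

Constants $C$ may depend on the reservoir and on $\zeta$. Since arms are i.i.d., we may label them in order of first use.

We use Lévy's extension of the Borel–Cantelli lemma [13]: if $(\mathcal F_k)$ is a filtration and $A_k\in\mathcal F_k$, then infinitely many $A_k$ occur almost surely on $\{\sum_k\mathbb P(A_k\mid\mathcal F_{k-1})=\infty\}$. Both lower bounds use the times
$$t_k=\lceil\exp(k\log^2k)\rceil,\qquad\text{for which}\qquad\ell_{t_k}\sim\log k,\quad t_{k-1}/t_k\le2e^{-\log^2k}.\tag{2}$$

### A.1 Four Lemmas

The proofs of these lemmas are in Appendix B.

**Lemma A.1.** *Under (U) and sub-Gaussian noise, SEED$(m,w)$ uses at most $m$ pulls. With probability at least $1-C/w$, its output has gap at most $12\zeta w/\sqrt m$.*

The next lemma is the source of the sharp constant in the upper bound. In a trial of Algorithm 2, let $\sigma$ be the batch at which the arm is rejected, with $\sigma=\infty$ if it is accepted.

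**Lemma A.2.** *Under sub-Gaussian noise, whatever the level $y$ and the mean of the arm, $\mathbb P(\sigma=n)\le e^{-(n-H_n)}$.*

The third lemma converts bounds on stages into bounds at all times. The *loss* of an arm means either its gap or its rank.

**Lemma A.3.** *Let $\chi$ be eventually decreasing and regularly varying with negative index. Consider an algorithm that runs almost surely finite, nonempty stages and changes its recommendation only at their ends. Suppose that there are variables $V_k\ge0$, determined by the end of stage $k$, with the following properties.*

(a) *Almost surely, for all large $k$, stage $k$ uses at most $V_k+Cm_kw_k^{-2}\log k$ pulls and recommends an arm of loss at most $(1+o(1))\chi(m_k\log k)$.*

(b) *For each $\theta\in(0,1)$ there is $C_\theta$ such that $\mathbb E[e^{\theta V_k/m_k}\mid\text{earlier stages}]\le C_\theta$ for all large $k$.*

*Then $\mathrm{loss}(\hat r_t)/\chi(t)$ has upper limit at most $1$ almost surely, and tends to $0$ in probability.*

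**Lemma A.4.** *For the Beta reservoir with $\alpha=1/2$ and Gaussian noise, $c_n\ge(2-o(1))\zeta^2\log n\log\log n$.*

### A.2 The Lower Bound, Proof of Theorem 2.1(i)

Translate and rescale so that $\lambda_0=0$ and $\zeta=1$. Fix $\theta\in(0,1/10)$. Throughout, $k$ is large, $\ell=\log k$ and $L=\log\ell$.

**Step 1: Making the regret observable.** After the algorithm's $t_k$-th pull, insert $M_k=\lceil t_k/L\rceil$ extra pulls of $\hat r_{t_k}$ and hide their rewards from the algorithm. Rewards are i.i.d. given the mean, so this does not change the law of the regrets. Let $Y_k$ be the average of these extra rewards. The Gaussian tail bound and the Borel–Cantelli lemma give, almost surely for all large $k$,
$$|Y_k+\Delta_{\hat r_{t_k}}|\le2\sqrt{\ell/M_k}=o(\phi_{t_k}).\tag{3}$$

From now on, pulls include the extra ones. The $k$-th extra block ends at a deterministic time $T=T_k\sim t_k$. Let $\mathcal F_k$ be generated by the seed and the history up to that time. Set
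$$\kappa=\sqrt{2(1-3\theta)\ell/T},\qquad\epsilon=\kappa L,\qquad n_0=\lceil T/\ell^{1-\theta}\rceil,\qquad A_k=\{Y_k\le-(1-2\theta)\epsilon\}.$$
We have $\epsilon/\phi_{t_k}\to\sqrt{1-3\theta}$. By (3), it suffices to show that infinitely many $A_k$ occur almost surely, and then to let $\theta\to0$.

**Step 2: A model with deteriorating arms.** Define
$$D(n)=\kappa(H_n-H_{n_0})_+,\qquad d(s)=sD(s)-(s-1)D(s-1).$$
Thus $D(n)$ is the average of $d(1),\dots,d(n)$. We have $d(s)=0$ for $s\le n_0$ and $d(s)=D(s-1)+\kappa$ afterwards. In particular $d$ is nondecreasing, and $0\le D(s)\le d(s)\le\epsilon$ for $s\le T$.

Adding a value $x$ to $s-1$ numbers of mean $\bar x$ increases their sum of squared deviations by $\frac{s-1}s(x-\bar x)^2$. Therefore
$$\sum_{s\le n}(d(s)-D(n))^2=\kappa^2\sum_{n_0<s\le n}\frac{s-1}{s}\le n\kappa^2.\tag{4}$$

Let $\mathbb Q$ be the model in which the $g_a$ are i.i.d. with law $F$ and
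$$X_{a,s}=-g_a-\omega_ad(s)+\xi_{a,s},\qquad\omega_a=(1-g_a/g_0)_+,$$
with independent standard Gaussian $\xi_{a,s}$. Since $T_{k-1}\le n_0$ by (2), $\mathbb Q$ and the true law $\mathbb P$ agree on $\mathcal F_{k-1}$.

Under $\mathbb Q$, the conditional mean of $Y_k$ given the $g_a$ and the earlier pulls is at most $-D(M_k)$. Indeed, $d$ is nondecreasing and $g+(1-g/g_0)_+D\ge D$ for $D\le g_0$. Also $D(M_k)=(1-\theta+o(1))\epsilon$, while the noise in $Y_k$ has standard deviation $o(\epsilon)$. Hence
$$\mathbb Q(A_k)\to1.\tag{5}$$

**Step 3: A change of variables in the means.** Let $N_a$ be the number of pulls of arm $a\le T$ by time $T$, and put $g_a'=g_a+\omega_aD(N_a)$. For a fixed history, the map $g_a\mapsto g'_a$ is injective. It is the identity above $g_0$. It sends $[0,g_0]$ affinely onto $[D(N_a),g_0]$, with slope $1-D(N_a)/g_0\ge1/2$.

Compare the law of (history, $(g'_a)$) under $\mathbb Q$ with the law of (history, $(\Delta_a)$) under $\mathbb P$. The sampling rule cancels in the likelihood ratio. Since $X_{a,s}+g'_a=\xi_{a,s}+\omega_a(D(N_a)-d(s))$, the logarithm of the ratio is
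$$\Lambda=\sum_{a:\,g_a\le g_0}\log\frac{f(g_a)}{(1-D(N_a)/g_0)f(g_a')}+\sum_a\sum_{s\le N_a}\Big[\frac{\omega_a^2}2(D(N_a)-d(s))^2+\omega_a\xi_{a,s}(D(N_a)-d(s))\Big].$$

Only arms in $I=\{a:N_a\ge n_0\}$ contribute, and $|I|\le T/n_0\le\ell^{1-\theta}$. For $g_a\le g_0$, condition (L) gives $f(g_a)/f(g'_a)\le B^2(1+\epsilon/g_a)$. Write $W_a(n)=\sum_{s\le n}\xi_{a,s}$. By (4),
$$\Lambda\le T\kappa^2/2+R=(1-3\theta)\ell+R,\tag{6}$$
where
$$R=\Big|\sum_a\sum_{s\le N_a}\omega_ad(s)\xi_{a,s}\Big|+\epsilon\sum_{a\in I}|W_a(N_a)|+\sum_{a\in I}\log\big(2B^2(1+\epsilon/g_a)\big).$$

**Step 4: The remainder satisfies $\mathbb E_{\mathbb Q}R=o(\ell)$.** Ordered by time, the sum in the first term is a martingale with variance at most $T\epsilon^2$. That term has expectation at most $\epsilon\sqrt T$.

Each pull adds $1$ in conditional expectation to $\sum_aW_a(N_a)^2$, and at most $1$ to $\sum_aW_a(N_a\wedge n_0)^2$. Both sums therefore have expectation at most $T$. Put $K=\sqrt{T\ell^{1-\theta}}$. The Cauchy–Schwarz inequality and the bound on $|I|$ give
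$$\mathbb E_{\mathbb Q}\sum_{a\in I}|W_a(N_a)|\le K,\qquad\mathbb E_{\mathbb Q}\sum_{a\in I}|W_a(n_0)|\le K,\qquad|I|\sqrt{n_0}\le K.\tag{7}$$

It remains to show that the algorithm cannot fill $I$ with arms whose $g_a$ is extremely small. Fix $a$, and set
$$S=\sum_{s\le n_0}X_{a,s}\le W_a(n_0),\qquad u=(S_++\sqrt{n_0})^{-1}\le g_0.$$
Given the first $n_0$ rewards of arm $a$, the law of $g_a$ is proportional to $h(g)F(dg)$, where $h(g)=\exp(-gS-n_0g^2/2)$. The event $\{a\in I\}$ is a function of those rewards, of the other arms' reward sequences, and of the seed. Further conditioning on it does not change this law.

For $0<v\le1$ and $0<g\le u$, we have $h(vg)\le e^{3/2}h(g)$ and $f(vg)\le B^2v^{b-1}f(g)$. Hence
$$\int_0^{vu}fh\le e^{3/2}B^2v^b\int_0^ufh.$$
The conditional probability of $\{g_a\le vu\}$ is thus at most $Cv^b$, and the conditional mean of $\log_+(u/g_a)$ is at most $C$. Finally,
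$$\log(1+\epsilon/g_a)\le\epsilon/u+\log_+(u/g_a)\le\epsilon\big(|W_a(n_0)|+\sqrt{n_0}\big)+\log_+(u/g_a).$$
Summing over $a\in I$ and using (7), we obtain
$$\mathbb E_{\mathbb Q}R\le4\epsilon K+C\ell^{1-\theta}=O(L\ell^{1-\theta/2})=o(\ell).$$

**Step 5: The bad events recur.** By (5), (6) and Markov's inequality,
$$\mathbb Q\big(A_k\cap\{\Lambda\le(1-2\theta)\ell\}\big)\to1.$$
Let $E_k=\{\mathbb P(A_k\mid\mathcal F_{k-1})<k^{-(1-\theta)}\}$, which belongs to $\mathcal F_{k-1}$. Since $e^\ell=k$,
$$\mathbb P(E_k)=\mathbb Q(E_k)\le o(1)+k^{1-2\theta}\,\mathbb P(A_k\cap E_k)\le o(1)+k^{-\theta}.$$
By Markov's inequality, with probability tending to $1$ as $j\to\infty$, at least half of the events $E_k$ with $j<k\le2j$ fail. In that case
$$\sum_k\mathbb P(A_k\mid\mathcal F_{k-1})\ge\tfrac j2(2j)^{-(1-\theta)}.$$
The right side tends to infinity, so the series diverges almost surely. Lévy's lemma concludes the proof. ∎

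### A.3 Analysis of Algorithm 2, Proofs of Theorem 2.1(ii) and Proposition 2.2

We check Lemma A.3 with $\chi=\phi$. By (1), $\phi_{m_k\log k}\sim\kappa_k\log\log k$. Fix a large $k$ and drop the index.

**Step 1: The level is accurate.** By Lemma A.1, each record lies within $13\zeta w^2/\sqrt m$ of $\lambda_0$, except with probability at most $C/w+2e^{-w^2/2}\le1/100$. There are $r=2\lceil\log k\rceil+1$ independent records. Their median fails to be this accurate with probability at most $2^r100^{-r/2}\le k^{-2}$. So the event
$$G_k=\{\lambda_0-2\kappa w^3\le y\le\lambda_0-\kappa w^3/2\}$$
has probability at least $1-k^{-2}$.

**Step 2: Little time is spent on rejected arms.** Condition on a level satisfying $G_k$. Except with probability $C/w$, the arm in a trial has mean at least $y+\kappa w^3/4$. Hence, for every $n$,
$$\mathbb P(\sigma=n)\le p_k:=C/w+e^{-w^6/16},\qquad p_k\to0.$$
Fix $\theta\in(0,1)$. Lemma A.2 and dominated convergence give
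$$\mathbb E\big[e^{\theta(\sigma+1)};\sigma<\infty\big]\le\sum_ne^{\theta(n+1)}\min(p_k,e^{H_n-n})\le e^{-2}\tag{8}$$
for large $k$.

Let $V_k$ be the number of pulls in rejected trials if $G_k$ holds, and $0$ otherwise. A rejected trial uses at most $m(\sigma+1)$ pulls. Summing (8) over the number of rejections yields
$$\mathbb E[e^{\theta V_k/m}\mid\text{earlier stages}]\le\sum_{j\ge0}e^{-2j}\le2.$$
This is condition (b). The level and the accepted trial together use $O(mw^{-2}\log k)$ pulls.

**Step 3: A good arm is accepted.** On $G_k$, inequality (8) shows that all $\lceil\log k\rceil$ trials are rejected with probability at most $k^{-2}$. The probability that some trial reaches $n^\star$ batches with average noise above $2\kappa w$ is at most
$$\lceil\log k\rceil e^{-4w^2n^\star}\le\lceil\log k\rceil k^{-4}.$$
All the failure probabilities are summable. Almost surely, every late stage therefore accepts an arm of gap at most
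$$\kappa(2w^3+H_{n^\star}+2w)=(1+o(1))\,\kappa\log\log k.$$
This gives condition (a) and proves Theorem 2.1(ii). ∎

*Proof of Proposition 2.2.* Put $v_k=\kappa_kw_k^3$, so that $v_{k-1}/v_k=1+(\frac12+o(1))/w_k$. Start from the Beta reservoir and fix a large $k_0$. Round each gap below $v_{k_0}$ up to the nearest $v_k$ with $k\ge k_0$. The new reservoir has $1-\lambda_\eta\sim\eta^\alpha$ and satisfies (U).

In Algorithm 2, start at stage $k_0+1$ and replace the boundary $y-\kappa H_n$ by the constant $1-(v_{k-1}+v_k)/2$. For large $k$, every mean is at distance at least $\kappa w^2/5$ from this boundary. Rejection at batch $n\ge2$ requires the empirical mean to be on the wrong side of it after $n-1$ or after $n$ batches. Thus
$$\mathbb P(\sigma=n)\le e^{-(n-1)w^4/25}\le e^{-(n-H_n)}.$$
Steps 2 and 3 now apply, with $G_k$ replaced by the sure event. The accepted gap is at most $v_{k-1}+2\kappa w=o(\kappa\log\log k)$. Apply Lemma A.3 with $\chi=\epsilon\phi$ for each $\epsilon>0$. ∎

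### A.4 The Last Three Rows, Proof of Theorem 4.1

**Step 1: A lower bound at a fixed time.** Fix $\theta\in(0,1/4)$, and choose $c$ and $n$ as follows.

- For Pareto, take $c=1$.
- For Beta with $\alpha<1/2$, fix $n$ and take $c=c_n$.
- For Beta with $\alpha=1/2$, take $n=\lceil t^{1-\theta}\rceil$ and $c=2(1-2\theta)\zeta^2\ell_t\log t$. By Lemma A.4, $c\le c_n$ for large $t$.

Put $\eta=\eta_t=(1-\theta)c\ell_t/t$. We claim that, for large $t$, every algorithm using at most $t$ pulls satisfies
$$\mathbb P(\gamma(\hat r_t)>\eta)\ge(\log t)^{-(1-\theta/2)}.\tag{9}$$
For Pareto, this holds because none of the first $t+1$ arms has rank at most $\eta$ with probability $(1-\eta)^{t+1}$.

For Beta, append $n$ pulls of the recommended arm, for a total of at most $T=t+n\sim t$. It suffices to bound from below the probability of the event $E$ that no arm of rank at most $\eta$ receives $n$ or more pulls.

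Set $\nu=\log^3t/t$, so that $\eta/\nu\to0$ and $n\nu\to0$. Call an arm *marked* if its rank is at most $\nu$. Let $\mathbb P'$ be the model in which the first $n$ rewards of each marked arm have mean exactly $1$. By Pinsker's inequality, the laws of the first $T$ arms under $\mathbb P$ and $\mathbb P'$ are at total variation distance at most
$$T\nu\sqrt n\,\nu^\alpha/\zeta=o(1/\log t).$$

Let $\mathbb Q$ be the same as $\mathbb P'$, except that marked arms have ranks uniform on $(\eta,\nu]$. Let $U$ count the marked arms that receive $n$ or more pulls. Record the history, the marks, and the ranks of these $U$ arms. The ranks of the other marked arms do not affect this record. On $E$, its likelihood ratio between $\mathbb P'$ and $\mathbb Q$ is therefore $(1-\eta/\nu)^U$. Jensen's inequality gives
$$\mathbb P'(E)=\mathbb E_{\mathbb Q}(1-\eta/\nu)^U\ge(1-\eta/\nu)^{\mathbb E_{\mathbb Q}U}.$$

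Fix an arm $a$, and condition on the seed and on all other arms. This determines whether $a$ is pulled. If it is, its number of pulls truncated at $n$ is a test $\tau$ of length $n$. Under this conditioning,
$$\mathbb Q(a\text{ marked},\ \tau=n)=\nu\,\mathbb P_0(\tau=n)\le\frac\nu c\,\mathbb E\tau\le\frac\nu c(1+n\nu)\,\mathbb E_{\mathbb Q}\tau.$$
The last step uses $\tau\ge1$ and the fact that the models agree on unmarked arms. Summing over $a$ gives $\mathbb E_{\mathbb Q}U\le(1+o(1))\nu t/c$. Hence
$$\mathbb P(E)\ge\exp\big(-(1+o(1))\eta t/c\big)-o(1/\log t),$$
which proves (9).

**Step 2: The almost sure lower bound.** Only the first $2t$ arms can be pulled or recommended by time $t$. Let $\mathcal G_k$ be generated by the seed and by the ranks and reward sequences of the first $2t_k$ arms. Set
$$A_k=\{\hat r_{t_k}\le2t_{k-1}\}\cup\{\gamma(\hat r_{t_k})>\eta_{t_k}\}\in\mathcal G_k.$$
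Given $\mathcal G_{k-1}$, the learner acts on the remaining arms as an algorithm with at most $t_k$ pulls. By (9), $\mathbb P(A_k\mid\mathcal G_{k-1})\ge(\log t_k)^{-(1-\theta/2)}$. This is not summable, so infinitely many $A_k$ occur almost surely.

The probability that one of the first $2t_{k-1}$ arms has rank at most $\eta_{t_k}$ is at most $2t_{k-1}\eta_{t_k}$, which is summable by (2). Thus $\gamma(\hat r_{t_k})>\eta_{t_k}$ infinitely often. Let $\theta\to0$, and also let $n\to\infty$ in the Beta case with $\alpha<1/2$.

**Step 3: Efficient tests.** For the upper bound we again use stages, starting from a large $k$. Write $m=m_k$ and $w=w_k$. Now let $c$ equal $2\zeta^2\log m\log\log m$, $c_\infty$ and $1$ in the second, third and fourth rows respectively. Set
$$\rho=c/m,\qquad\rho'=(1+1/w)\rho,\qquad D=\lambda_\rho-\lambda_{\rho'},\qquad M=\lceil32\zeta^2D^{-2}\log m\rceil.$$
For Beta, $M\asymp w^2\rho^{-2\alpha}\log m$. For Pareto, $M=1$ for large $k$. In each case $M=o(m)$, that is, $M\rho=o(c)$. We construct tests $\tau$ of length $M$ such that
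$$\mathbb E\tau\le(1+o(1))\,c\;\mathbb P(\tau=M\mid\gamma\le\rho).\tag{10}$$
For Pareto, take $\tau=1$. Below, $\bar X_s$ is the average of the first $s$ rewards of the arm.

*Beta with $\alpha=1/2$.* Fix $q>1$ and let $z=q\sqrt{2\log\log M}$. Stop at the first $s$ with $\bar X_s<\lambda_\rho-\zeta z/\sqrt s$, or at $M$. Apply the Gaussian maximal inequality on each interval $[q^i,q^{i+1})$. An arm of rank at most $\rho$ then fails with probability at most $(1+\log_qM)e^{-z^2/(2q)}=o(1)$.

Since $F(u)\le u^2$, averaging over the noise gives
$$\mathbb P(\tau>s)\le(\sqrt\rho+\zeta z/\sqrt s)^2+\zeta^2/s.$$
Consequently,
$$\mathbb E\tau\le1+M\rho+4\zeta z\sqrt{M\rho}+\zeta^2(z^2+1)H_M=(q^2+o(1))c.$$
Letting $q\downarrow1$ slowly with $k$ proves (10).

*Beta with $\alpha<1/2$.* Take a test $\tau_n$ of fixed length $n\ge4$, and put $p=\mathbb P_0(\tau_n=n)$. If the arm passes it, continue until the first $s\ge n$ with $\bar X_s<\lambda_\rho-x_s$, or until $M$. Here $x_s=2\zeta\sqrt{\log s/s}$. The average noise exceeds $x_s$ in either given direction with probability at most $s^{-2}$. Together with Pinsker's inequality, this gives
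$$\mathbb P(\tau=M\mid\gamma\le\rho)\ge p-2/n-\sqrt n\,\rho^\alpha/\zeta.$$
Likewise,
$$\mathbb E\tau\le\mathbb E\tau_n+\sum_{s=n}^{M}\big(s^{-2}+F(\rho^\alpha+2x_s)\big)\le\mathbb E\tau_n+e_n+2^{1/\alpha}M\rho,$$
where $e_n=\sum_{s\ge n}(s^{-2}+(4x_s)^{1/\alpha})$. Since $1/\alpha>2$, $e_n$ is finite and tends to $0$.

The same construction with $\rho=0$, $\tau_4\equiv4$ and an arbitrary length $M\ge4$ gives $c_M\le2(4+e_4)$. This shows that $c_\infty<\infty$.

Now choose $\tau_n$ with $\mathbb E\tau_n/p\le c_n+1/n$. Then $p\ge1/(c_\infty+1)$. Letting $n\to\infty$ slowly with $k$ proves (10).

**Step 4: The almost sure upper bound.** In stage $k$, apply the test to new arms until one passes and has $\bar X_M\ge\lambda_\rho-D/2$. Accept and recommend that arm. The average noise at time $M$ exceeds $D/2$ in either given direction with probability at most $m^{-4}$. By (10), the probability $\pi$ of accepting a new arm satisfies
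$$\pi\ge(1-o(1))\,\mathbb E\tau/m.$$
The accepted arm has rank above $\rho'$ with probability at most $m^{-4}/\pi\le2m^{-3}$, which is summable in $k$. By (1), $\rho'\sim\bar\eta_{m\log k}$.

Let $V_k$ count the pulls of rejected arms, and fix $\theta\in(0,1)$. Since $\tau\le M=o(m)$, for large $k$,
$$\mathbb E[e^{\theta\tau/m};\text{ rejection}]\le1-\pi+(1+o(1))\theta\,\mathbb E\tau/m\le1-(1-\theta)\pi/2.$$
Summing a geometric series gives $\mathbb Ee^{\theta V_k/m}\le2/(1-\theta)$. The stage lasts $V_k+M$ pulls. Lemma A.3 with $\chi=\bar\eta$ completes the proof. ∎

## Appendix B. Proofs of Technical Lemmas

*Proof of Lemma A.1.* The budgets of the phases sum to at most $m$. At most $m/n_j\le4^{j+1}w$ batches of size $n_j$ are completed. Given the past, the average of each deviates from its mean by more than $u_j$ with probability at most $2/(8^jw^2)$. So all completed batches are accurate, except with probability at most $16/w$. On this event, $y$ is at most the mean of the leader.

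Give each phase its own i.i.d. sequence of new arms. For phase $i$, define
$$K_i(g)=1+\sum_{j=i}^{J-1}n_j\mathbf 1\{g\le5u_{j+1}\}.$$
Let $\Sigma_i$ be the sum of $K_i(\Delta_a)$ along that sequence, up to and including the first arm of gap at most $u_i$.

We have $u_{i+h}/u_i\le2^h\sqrt{1+h}$ and $F(5u_J)\ge F(\zeta)>0$. Wald's identity and (U) give
$$\mathbb E\Sigma_i=\frac{\mathbb EK_i(\Delta_a)}{F(u_i)}\le C\sum_{h=0}^{J-i}n_{i+h}\frac{F(5u_{i+h})}{F(u_i)}\le Cn_i\sum_{h\ge0}4^{-h}\big(2^h\sqrt{1+h}\big)^b\le\frac{Cm4^{-i}}w.$$
The series converges because $b<2$. By Markov's inequality, $\Sigma_i\le m2^{-i-1}$ for all $i$, except with probability at most $C/w$.

On these two events, we show by descending induction that $y\ge\lambda_0-3u_i$ at the end of phase $i$. An arm of mean $\mu$ that reaches a level $j<J$ in phase $i$ was not dropped at level $j+1$. By the induction hypothesis,
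$$\mu+2u_{j+1}\ge\lambda_0-3u_{i+1},$$
so its gap is at most $5u_{j+1}$. Each arm therefore uses at most $K_i(\Delta_a)$ pulls. This also holds in the first phase $i=J$, where each arm uses one pull.

It follows that the first arm of gap at most $u_i$ is processed completely. If it is dropped, then $y$ already exceeds its mean. Otherwise its batch at level $i$ ensures $y\ge\lambda_0-3u_i$. This completes the induction. The final leader has gap at most
$$3u_0\le12\zeta\sqrt{w\log w/m}\le12\zeta w/\sqrt m.\qquad∎$$

*Proof of Lemma A.2.* The case $n=1$ is trivial. For $n\ge2$, let $Z_i$ be the average of batch $i$, and consider
$$Y=\sum_{s\le n}(\bar Z_s-\bar Z_n)=\sum_{i\le n}a_iZ_i,\qquad a_i=H_n-H_{i-1}-1.$$
We have $\sum_i(H_n-H_{i-1})=n$ and
$$\sum_i(H_n-H_{i-1})^2=\sum_{s,s'\le n}\frac1{\max(s,s')}=2n-H_n.$$
Thus $\sum a_i=0$ and $\sum a_i^2=n-H_n$. Whatever the mean of the arm, $Y$ is centered and $\zeta^2(n-H_n)/m$-sub-Gaussian.

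On $\{\sigma=n\}$, we have $\bar Z_s-\bar Z_n\ge\kappa(H_n-H_s)$ for all $s\le n$. Summing over $s$ gives $Y\ge\kappa(n-H_n)$. Since $m\kappa^2=2\zeta^2$, the sub-Gaussian tail bound proves the claim. ∎

*Proof of Lemma A.3.* Let $T_k$ be the time at which stage $k$ ends. By (1), the terms $Cm_jw_j^{-2}\log j$ with $j\le k$ sum to $O(m_kw_k^{-1}\log k)$.

Fix $\theta\in(0,1)$, and let $k_0$ be an index from which (b) holds. For $k_0\le j\le k$, Jensen's inequality bounds the conditional mean of $e^{\theta V_j/m_k}$ by $C_\theta^{m_j/m_k}$. Using (1) again,
$$\mathbb P\Big(\sum_{j=k_0}^kV_j>xm_k\Big)\le C_\theta^{\,w_k+1}e^{-\theta x}.\tag{11}$$
For $x=\theta^{-2}\log k$, the right side is summable in $k$. Since $\theta$ is arbitrary, $T_{k+1}\le(1+o(1))m_k\log k$ almost surely. For $T_k\le t<T_{k+1}$, it follows that $\chi(t)\ge(1-o(1))\chi(m_k\log k)$. With (a), this proves the almost sure bound.

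Next put $s_k=m_kw_k^{-1/2}\log k$. Inequality (11) with $x=s_k/(2m_k)$ shows that $\mathbb P(T_k\le s_k)\to1$. Take $s_k\le t<s_{k+1}$. With probability tending to $1$, the recommendation at time $t$ comes from stage $k$ or later and has loss at most $2\chi(m_k\log k)$. This is $o(\chi(t))$, because $t=o(m_k\log k)$ and $\chi$ has negative index. ∎

*Proof of Lemma A.4.* Let $\tau$ be a test of length $n$, and set $L=\log n$ and $p=\mathbb P_0(\tau=n)$. If $p\le L^{-2}$, then $\mathbb E\tau/p\ge L^2$, which suffices. Assume that $p>L^{-2}$.

Put $h=6\log L$, $\mathcal X=[2h,L-2h]$ and $g(x)=\zeta e^{-x/2}$. The gap has density $2g$ on $[0,1]$, so for large $n$,
$$\mathbb E\tau\ge\zeta^2\int_{\mathcal X}e^{-x}\,\mathbb E_{g(x)}\tau\,dx.\tag{12}$$

For $x<L$, the function $q(x)=\mathbb P_0(\tau>e^x)$ is nonincreasing with values in $[p,1]$. Hence
$$\int_{\mathcal X}\log\frac{q(x-h)}{q(x+h)}\,dx\le2h\log(1/p)\le24\log^2L.$$
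Let $E_x=\{e^{x-h}<\tau\le e^{x+h}\}$. By Markov's inequality, all $x\in\mathcal X$ outside a set of measure at most $24L/\log L$ satisfy
$$\frac{\mathbb P_0(E_x)}{q(x-h)}\le\log\frac{q(x-h)}{q(x+h)}\le\frac{\log^3L}L.$$

Fix such an $x$ and write $g=g(x)$. Pinsker's inequality for the first $\lfloor e^{x-h}\rfloor$ rewards gives
$$\mathbb P_g(\tau>e^{x-h})\ge q(x-h)-L^{-3}\ge(1-1/L)\,q(x-h).$$
If $\mathbb P_g(\tau>e^{x+h})\ge p/L$, then $e^{-x}\mathbb E_g\tau\ge L^5p$. Otherwise $\mathbb P_g(E_x)\ge(1-2/L)q(x-h)$.

In the second case we use the change of measure inequality [10, Lemma 1]. It states that $g^2\mathbb E_g\tau/(2\zeta^2)\ge\mathrm{kl}(\mathbb P_g(E),\mathbb P_0(E))$ for every event $E$ determined at time $\tau$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(u,v)\ge u\log(u/(ev))$, we obtain
$$\tfrac12e^{-x}\,\mathbb E_g\tau\ge\mathbb P_g(E_x)\log\frac{\mathbb P_g(E_x)}{e\,\mathbb P_0(E_x)}\ge(1-o(1))\,p\log L.$$

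In both cases the integrand of (12) is at least $(2-o(1))p\log L$. This holds on a set of measure $(1-o(1))L$, uniformly in $\tau$. Therefore $\mathbb E\tau/p\ge(2-o(1))\zeta^2L\log L$. ∎
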